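\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}

\title{Sparsity and high triangle density\\ with the least possible community structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sansford, Modell, Whiteley and Rubin-Delanchy showed that an inner product model, with latent positions uniform on a curve, can generate sparse graphs with many triangles. They took this as evidence that triangles need not come with communities. However, their examples have modularity tending to one. We construct smooth closed curves on which the expected degree and the clustering coefficient $\kappa$ are prescribed exactly, and we prove that their community structure is essentially the weakest an inner product model allows. Among sparse models with local clustering $\kappa$, the least second eigenvalue is $\sqrt\kappa$. As $\kappa\to0$, the least modularity is $\{9/(8\pi)+o(1)\}\sqrt\kappa$, and the fraction of its edges that some small set must retain is of order $\sqrt\kappa/\log(1/\kappa)$. One construction meets all three bounds.
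\end{abstract}

\section{INTRODUCTION}

Social networks tend to have small degrees, many triangles and visible communities. A generative model lets us ask which of these features force the others. In the random dot product graph \citep{young}, each node has a latent vector, and two nodes are joined with probability equal to the inner product of their vectors. \citet{seshadhri} proved that small degrees and many triangles are incompatible when the vectors have low dimension. \citet{sansford} then showed that low \emph{intrinsic} dimension is no obstacle: bounded expected degree and a linear number of triangles can be obtained from vectors distributed uniformly on a closed curve. Since no part of their curve is distinguished, they argued that triangles do not imply community structure.

Their theorem fixes the orders of magnitude of the degree and the triangle density, and gives no bound on community structure. In fact, by the usual numerical measures, their graphs have the strongest community structure possible. Edges join points at bounded distance along a long curve, so cutting the curve into arcs severs almost no edges, and the modularity tends to one.

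We strengthen the theorem so that it controls all three features. The expected degree and the triangle density are prescribed exactly. The curve is smooth, with bounded curvature, and its length has the same order as before. The second eigenvalue, the modularity and the cohesion of small sets are bounded in terms of the clustering coefficient $\kappa$. We also prove lower bounds which hold whether or not the latent positions lie on a manifold. They match for the eigenvalue at every $\kappa$. As $\kappa\to0$, they match for modularity, including the constant, and for small sets, up to a factor of two. Thus \emph{an inner product model with local clustering $\kappa$ has community structure of strength about $\sqrt\kappa$, and need have no more}.

\paragraph{Related work}
The closest result is that of \citet{sansford}. \citet{chanpuriya} obtain sparsity and many triangles by changing the link function. Whether clustering implies \emph{geometry} is a different question, studied by \citet{krioukov} and \citet{catanzaro}. For general graphs, \citet{gupta} show that high clustering produces dense subgraphs, and \citet{gleich} find a vertex neighbourhood of conductance at most $4(1-\kappa)/(3-2\kappa)$, which is informative for $\kappa>1/2$. Our bound for small sets also starts from a neighbourhood. Sparsity alone forces modularity of at least the order of the inverse square root of the degree, under mild assumptions \citep{agdur}.

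Several of our tools come from elsewhere. The Gaussian rounding used for modularity is that of \citet{kn09,kn13}. The value of its constant was their propeller conjecture, proved in $\R^3$ by \citet{hjn} and in every dimension by \citet{openai}; see also \citet{heilman}. Our latent vectors are a weighted form of the attribute sets in random intersection graphs \citep[see][]{bloznelis}. Weights proportional to $j^{-1/2}$ were used by \citet{bn} to separate eigenvalues from discrepancy by a logarithm, a gap also studied by \citet{bilu}. We show that these weights make the Gaussian constant optimal even for nonnegative, sparse kernels.

\section{ACHIEVING PRESCRIBED TRIANGLE DENSITY WITH WEAK COMMUNITIES}

\paragraph{Setup}
A \emph{model} is a Borel probability measure $F$ on $\ell^2$, not concentrated at zero, such that $\ip xy\in[0,1]$ for all $x,y$ in its support. In particular $\|x\|\le1$ there. Given independent $X_1,\dots,X_n\sim F$, the graph $\A^{(n)}$ joins each pair $i<j$ independently with probability $\ip{X_i}{X_j}$. Apart from self-loops, which we omit, this is the infinite-dimensional random dot product graph of \citet{sansford}. The model may depend on $n$. A map is \emph{non-distortive} if it preserves the lengths of curves.

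Let $X\sim F$, $\mu=\E X$ and $d(x)=\ip x\mu$. The \emph{sparsity factor} is $\rho=\|\mu\|^2$, and the \emph{triangle density} $\Delta_n$ is the expected number of triangles divided by $n$. Let $\nu$ be the degree-weighted distribution, $\rd\nu=\rho^{-1}d(x)\,\rd F$. The \emph{local clustering} at $x$ is
\[
C(x)=d(x)^{-2}\iint\ip xy\ip yz\ip zx\,\rd F(y)\,\rd F(z),
\]
and we put
\[
\bar C=\int C\,\rd\nu,\qquad \rho_*=\iint\ip xy\,\rd\nu(x)\,\rd\nu(y).
\]
A model is \emph{regular} if $d(x)=\rho$ throughout its support. In that case $\nu=F$, $\rho_*=\rho$, every node has expected degree $(n-1)\rho$ whatever its position, and
\begin{equation}\label{eq:delta}
\Delta_n=\tfrac16(n-1)(n-2)\rho^2\,\bar C,\qquad 0\le\bar C\le1 .
\end{equation}

Write $(\cdot,\cdot)_\nu$ and $\|\cdot\|_\nu$ for the inner product and norm of $L^2(\nu)$. The random walk operator and its centred version are
\[
Pg(x)=d(x)^{-1}\int\ip xy g(y)\,\rd F(y),\qquad Qg=Pg-\int g\,\rd\nu .
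\]

\begin{definition}[Community structure]
The \emph{second eigenvalue} of $F$ is $\lambda(F)=\|Q\|$. Its \emph{modularity} with at most $k$ classes, and its \emph{retention} at volume $v$, are
\[
q_k(F)=\sup_{S_1,\dots,S_k}\sum_{a=1}^k(\one_{S_a},Q\one_{S_a})_\nu,
\qquad
\beta_v(F)=\sup_{0<\nu(S)\le v}\frac{(\one_S,P\one_S)_\nu}{\nu(S)} .
\]
The first supremum is over measurable partitions, with empty classes allowed. We put $q(F)=\sup_kq_k(F)$.
\end{definition}

Here $q$ is the population version of the modularity of \citet{newman}, as in \citet{klimm}: the fraction of edges within classes, less the fraction expected from the degrees. Always $q\le\lambda\le1$. For $v\le1/2$, the infimum of the conductances of sets of volume at most $v$ is $1-\beta_v$.

Finally, let $\gamma$ denote standard Gaussian measure and define, for $k\ge2$,
\[
\Gamma_k=\sup\sum_{a=1}^k\Big\|\int_{A_a}z\,\rd\gamma(z)\Big\|^2 ,
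\]
where the supremum is over measurable partitions $A_1,\dots,A_k$ of Euclidean spaces of any dimension. The sequence $\Gamma_k$ is nondecreasing, and at most $1$ by Bessel's inequality. It is known that
\begin{equation}\label{eq:propeller}
\Gamma_2=\frac1\pi,\qquad \Gamma_k=\frac9{8\pi}\quad(k\ge3)
\end{equation}
\citep{kn09,hjn,openai,heilman}. The proofs of our theorems do not use \eqref{eq:propeller}, which serves only to evaluate the constant.

\paragraph{Question}
Which degrees and triangle densities can be produced by the uniform distribution on a curve, and how small can $\lambda$, $q$ and $\beta_v$ then be?

\paragraph{Main result}
The first theorem gives the construction.

\begin{theorem}\label{thm:main}
There is an absolute constant $K$ with the following property. For every $\kappa\in(0,1)$ and $\varepsilon>0$ there is $v>0$ such that, for any positive sequence $\rho_n\to0$ and all large $n$, there are a circle $\mathcal Z_n$ of radius $\Theta(1/\rho_n)$ and a smooth non-distortive embedding $\phi_n:\mathcal Z_n\to\ell^2$ for which the uniform distribution $F_n$ on $\phi_n(\mathcal Z_n)$ satisfies:
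\begin{enumerate}
\item[(a)] $F_n$ is a regular model with sparsity factor exactly $\rho_n$, and
\[
\Delta_n=\tfrac16(n-1)(n-2)\rho_n^2\,\kappa,\qquad\int|C-\kappa|\,\rd F_n\le\varepsilon;
\]
\item[(b)] $\lambda(F_n)\le\sqrt\kappa+\varepsilon$;
\item[(c)] $q_k(F_n)\le\big[\Gamma_k+K\{\log(1/\kappa)\}^{-1/5}\big]\sqrt\kappa$ for every $k\ge2$;
\item[(d)] $\beta_v(F_n)\le8\sqrt\kappa/\log(1/\kappa)+\varepsilon$.
\end{enumerate}
Moreover, each derivative of $\phi_n$ is bounded uniformly in $n$, and
$\|\phi_n(z)-\phi_n(z')\|\ge c_0\min\{\operatorname{dist}(z,z'),1\}$,
where $\operatorname{dist}$ is distance along the circle and $c_0>0$ depends only on $\kappa$ and $\varepsilon$.
\end{theorem}

Taking $\rho_n=c/(n-1)$ gives expected degree exactly $c$ and any limiting triangle density in $(0,c^2/6)$. By \eqref{eq:delta}, no regular model exceeds this range. Part (a) therefore contains the main result of \citet{sansford}. The second theorem shows how little room remains in (b)--(d).

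\begin{theorem}\label{thm:lower}
Every model $F$ satisfies
\[
\lambda(F)^2\ge\bar C-\rho_*,\qquad
q_k(F)\ge\Gamma_k\Big(\int\sqrt C\,\rd\nu-\sqrt{\rho_*}\Big)\quad(k\ge2).
\]
If $F$ is regular and $\rho\le v\bar C$, then also
\[
\beta_v(F)\ge\frac{4\sqrt{\bar C}}{\big\{4+\sqrt{\log(1/\bar C)}\big\}^2}\Big(1-\sqrt{\frac{\rho}{v\bar C}}\Big)^2 .
\]
\end{theorem}

Consider all sequences of regular models with $\rho_n\to0$ and $C(X)\to\kappa$ in probability. Let $\lambda_{\min}(\kappa)$ and $q_{\min}(\kappa)$ be the infima of $\limsup\lambda(F_n)$ and $\limsup q(F_n)$ over these sequences. Letting $\varepsilon\to0$ slowly in Theorem~\ref{thm:main}, we obtain
\[
\lambda_{\min}(\kappa)=\sqrt\kappa\quad(0<\kappa<1),
\qquad
q_{\min}(\kappa)=\Big\{\frac9{8\pi}+o(1)\Big\}\sqrt\kappa\quad(\kappa\to0).
\]
Likewise, the constant $\Gamma_k$ in Theorem~\ref{thm:lower} is best possible for every $k$.

\paragraph{Approach}
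Suppose each node is given $m$ out of $N$ attributes, with nonnegative weights $u_1,\dots,u_m$ satisfying $\sum u_j^2=1$. Put $s=\sum u_j$. If the attributes are nearly independent and $N$ is large, the clustering is about $s^{-4}$ and the second eigenvalue about $s^{-2}$. Thus any weights give the optimal eigenvalue.

Modularity depends on the weights. A partition can exploit the combined effect of many attributes, which is approximately Gaussian, or group together nodes sharing one rare attribute. The first possibility cannot be prevented, by Theorem~\ref{thm:lower}. We suppress the second by spreading the weights over many scales:
\begin{equation}\label{eq:weights}
u_j=\sqrt{\eta/j}\quad(1\le j\le m),\qquad \eta=\Big(\sum_{j=1}^m\frac1j\Big)^{-1},\qquad s=\sum_{j=1}^mu_j .
\end{equation}

\begin{lemma}\label{lem:gauss}
Let $k\ge2$, and let $Y_1,\dots,Y_m$ be independent copies of a centred, square-integrable random vector $Y\in\R^k$. With the weights \eqref{eq:weights},
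\[
\E\max_{a\le k}\sum_{j=1}^mu_jY_{j,a}\le\Big(\sqrt{\Gamma_k}+5\eta^{1/4}\sqrt{\log k}\Big)\big(\E\|Y\|^2\big)^{1/2}.
\]
\end{lemma}

It matters that no moment beyond the second appears, since $Y$ will depend on an arbitrary partition.

A curve visiting all choices of $m$ attributes would have length of order $N^m$. We use only those choices which form a walk in an expander, and this reduces the length to $O(N)$. For $h\in\R^N$ write $\|h\|_N^2=\|h\|^2/N$ and $\bar h=N^{-1}\sum_xh(x)$.

\begin{lemma}\label{lem:finite}
Fix $m\ge1$, $k_0\ge2$ and $\theta\in(0,1)$. There are an integer $B\ge1$ and $v>0$ such that the following holds for all large even $N$. There are $L=BN$ vectors $U_1,\dots,U_L\in\R^N$, each a rearrangement of $(u_1,\dots,u_m,0,\dots,0)$ and each orthogonal to all but at most $m^2B$ members of the list. With $I$ uniform on $\{1,\dots,L\}$, and writing $\E w=\E w(I)$ and $Tw=N\,\E\{w(I)U_I\}$, they satisfy:
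\begin{enumerate}
\item[(i)] $\E U_I=(s/N)\one$;
\item[(ii)] $\big|\E\ip{U_I}h^2-\|h\|_N^2\big|\le\theta\|h\|_N^2$ whenever $\bar h=0$;
\item[(iii)] if $2\le k\le k_0$ and the functions $w_1,\dots,w_k\ge0$ sum to one, then
\[
\sum_a\|T(w_a-\E w_a)\|_N^2\le\Big(\sqrt{\Gamma_k}+5\eta^{1/4}\sqrt{\log k}+\theta\Big)^2;
\]
\item[(iv)] if $0\le w\le1$ and $\E w\le v$, then $\|Tw\|_N^2\le(2\sqrt\eta+\theta)^2\,\E w$.
\end{enumerate}
\end{lemma}

We then pass a smooth curve close to these vectors, with most of its length near them. A scale factor and a constant coordinate make the degree and the triangle density exact. All proofs are in the appendix.

\paragraph{Model assumptions}
The first two bounds of Theorem~\ref{thm:lower} allow any degree distribution. The correction $\rho_*$ is at most $\sup_xd(x)^2/\rho$, so it vanishes in sparse models with comparable degrees. The modularity bound involves the mean of $\sqrt C$, which lies between $\bar C$ and $\sqrt{\bar C}$. This is why $q_{\min}$ is defined for models whose local clustering is nearly constant.

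\section{IMPLICATIONS}

\paragraph{The earlier examples}
The kernel analysed by \citet{sansford} is $\exp(-\|z-z'\|^2/2)$. On a circle of radius $r_n\to\infty$, the mean length of an edge is $O(1)$, so a partition into $k$ equal arcs cuts a fraction $O(k/r_n)$ of the edges. Hence $q$, $\lambda$ and $\beta_v$, for fixed $v$, all tend to one. The clustering coefficient of this model tends to $1/\sqrt3$. At that value, Theorem~\ref{thm:main} gives $q\le\lambda\le3^{-1/4}+\varepsilon$, about $0.76$.

\paragraph{Triangles and community structure}
The conclusions about modularity pass to the sampled graph by standard concentration arguments; compare \citet{ms} for the sampling of edges. Let $q(\A^{(n)})$ be the maximum modularity over all partitions of the nodes, taken to be zero if there are no edges.

\begin{proposition}\label{prop:sample}
Let $F_n$ be regular models with $n\rho_n\ge1$. Then $\{q(F_n)-q(\A^{(n)})\}_+\to0$ in probability, and $\E\{q(\A^{(n)})-q(F_n)\}_+=O\{(n\rho_n)^{-1/3}\}$, with an absolute implied constant.
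\end{proposition}

Suppose that $\rho_n\to0$ and $n\rho_n\to\infty$, however slowly. Apply Theorem~\ref{thm:main} with $\kappa=\varepsilon$ tending to zero sufficiently slowly. This gives sparse graphs, with positions uniform on a smooth closed curve, for which
\[
\Delta_n\to\infty\qquad\text{and}\qquad q(\A^{(n)})\to0\ \text{in probability}.
\]
So high triangle density does not imply community structure, now in a quantitative sense. A high \emph{clustering coefficient} does imply it. If $F_n$ is regular, $\rho_n\to0$, $n\rho_n\ge1$ and $C(X)\to\kappa$, then $q(\A^{(n)})\ge9\sqrt\kappa/(8\pi)-o(1)$ with probability tending to one.

\paragraph{The cost of positive definiteness}
The square root is specific to inner product models. Take positions uniform on $\{1,\dots,N\}^m$, and join two nodes when they agree in some coordinate. The kernel is $1-\prod_j\one\{x_j\ne y_j\}$. Its density is asymptotic to $m/N$ as $N\to\infty$, and its other eigenvalues are $-(-1/N)^l(1-1/N)^{m-l}$ for $1\le l\le m$. Three nodes share a coordinate with probability asymptotic to $m/N^2$. Hence the local clustering is constant and at least $1/m-o(1)$, while $q\le\lambda\le1/m+o(1)$. A sparse regular inner product model with the same local clustering has $q\ge9/(8\pi\sqrt m)-o(1)$, which is larger once $m\ge8$. It cannot match the degrees and local clustering of this network without exaggerating its communities, in any dimension.

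\section{DISCUSSION}

A uniform distribution on a curve of bounded curvature suffices to approach the weakest community structure available to an inner product model. Three questions remain. We have found $q_{\min}(\kappa)$ only to first order as $\kappa\to0$. For small sets, the asymptotic constant multiplying $\sqrt\kappa/\log(1/\kappa)$ is located only between $4$ and $8$. Finally, our kernel is not invariant under rotations of the circle, and its geometric constants depend on $\kappa$ and $\varepsilon$. We do not know the best constants among rotation-invariant kernels.

\appendix
\section{APPENDIX}

\subsection{Technical preliminaries}

We have $(g,Pg')_\nu=\rho^{-1}\ip{\E\{g(X)X\}}{\E\{g'(X)X\}}$, so the Markov operator $P$ is self-adjoint and positive semidefinite, with norm one. It fixes constants, so $Q$ is also positive semidefinite. We apply both operators to $\ell^2$-valued functions coordinatewise. Regarding $X$ as the identity function,
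\begin{equation}\label{eq:CP}
C(x)=\|PX(x)\|^2 .
\end{equation}

Suppose $F$ is regular. Then $PX(x)=\mu+\rho^{-1}\Cov(X)x$. The two terms are orthogonal, because $\ip X\mu$ is constant and so $\Cov(X)\mu=0$. Therefore
\begin{equation}\label{eq:regular}
C(x)=\rho+\frac{\|\Cov(X)x\|^2}{\rho^2},\qquad
(g,Qg)_\nu=\frac{\|\E\{(g-\E g)X\}\|^2}{\rho},\qquad
\lambda(F)=\frac{\|\Cov(X)\|}{\rho}.
\end{equation}

We also use an observation of \citet{dinh}, valid for models and for graphs:
\begin{equation}\label{eq:merge}
q_k\ge(1-1/k)\,q .
\end{equation}
To see it, assign the classes of a partition independently and uniformly to $k$ groups. Since $\sum_{a,b}(\one_{S_a},Q\one_{S_b})_\nu=0$, the expected modularity of the merged partition is $1-1/k$ times that of the original.

\subsection{Proof of Theorem \ref{thm:lower}}

\emph{Eigenvalue.} Let $x_*=\int X\,\rd\nu=\int PX\,\rd\nu$. Then $\|x_*\|^2=\rho_*$ and $QX=PX-x_*$. By \eqref{eq:CP}, $\|QX\|_\nu^2=\bar C-\rho_*$. Since $\|X\|_\nu\le1$, the first bound follows.

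\emph{Modularity.} Put $R=\int\|QX(x)\|\,\rd\nu(x)$, so that $R\ge\int\sqrt C\,\rd\nu-\sqrt{\rho_*}$. Let $e(x)=QX(x)/\|QX(x)\|$, taking a fixed unit vector where $QX(x)=0$. The Cauchy--Schwarz inequality for the form defined by $Q$, together with $\|x\|\le1$, gives
\[
R^2=(e,QX)_\nu^2\le(e,Qe)_\nu\,(X,QX)_\nu\le(e,Qe)_\nu\,R .
\]
Thus $(e,Qe)_\nu\ge R$.

We round $e$ as in \citet{kn13}. Fix a partition $A_1,\dots,A_k$ of $\R^l$, and put $z_a=\int_{A_a}z\,\rd\gamma$. Let $G=(G_{ij})$ be an $l\times\infty$ array of independent standard Gaussians. The series defining $Ge(x)$ converges in $L^2(\Prob\otimes\nu)$, and is standard Gaussian in $\R^l$ for almost every $x$. Let $S_a=\{x:Ge(x)\in A_a\}$. Since $\E\{G_{ij}\mid Ge(x)\}=e_j(x)\{Ge(x)\}_i$, we have
\[
\E\{G_{ij}\one_{S_a}(x)\}=z_{a,i}\,e_j(x).
\]
The $G_{ij}$ are orthonormal, so Bessel's inequality yields
\[
\E\|Q^{1/2}\one_{S_a}\|_\nu^2\ge\sum_{i,j}\big\|\E\{G_{ij}Q^{1/2}\one_{S_a}\}\big\|_\nu^2=\|z_a\|^2(e,Qe)_\nu .
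\]
Summing over $a$ and optimising the partition gives $q_k(F)\ge\Gamma_kR$.

\emph{Small sets.} Choose $x$ in the support with $c:=C(x)\ge\bar C$, and let $g(y)=\ip xy$. By regularity and \eqref{eq:CP},
\[
\E g=\rho,\qquad \|P^{1/2}g\|_\nu^2=\rho c,\qquad \|g\|_\nu^2=\rho\ip x{PX(x)}\le\rho\sqrt c .
\]
Let $M(t)=F\{g>t\}\le\rho/t$ and $t_0=\rho/v\le1$. Write
\[
g=\min(g,t_0)+\int_{t_0}^1\one_{\{g>t\}}\,\rd t .
\]
The first term has squared norm at most $t_0\rho$. For $t\ge t_0$ we have $M(t)\le v$, so $\|P^{1/2}\one_{\{g>t\}}\|_\nu^2\le\beta_vM(t)$. By Minkowski's inequality,
\[
\sqrt{\rho c}\le\frac\rho{\sqrt v}+\sqrt{\beta_v}\int_0^1\sqrt{M(t)}\,\rd t .
\]
The integral over $[0,\sqrt c]$ is at most $2\sqrt\rho\,c^{1/4}$. The remainder is at most
\[
\Big(\int_0^12tM(t)\,\rd t\Big)^{1/2}\Big(\int_{\sqrt c}^1\frac{\rd t}{2t}\Big)^{1/2}
=\tfrac12\|g\|_\nu\sqrt{\log(1/c)}\le\tfrac12\sqrt\rho\,c^{1/4}\sqrt{\log(1/c)} .
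\]
Rearranging gives the stated bound with $c$ in place of $\bar C$. That bound is increasing in $c$ on $[\rho/v,1]$. \qed

\subsection{Proof of Lemma \ref{lem:gauss}}

By scaling, assume $\E\|Y\|^2=1$. Fix $\tau>0$. The inequality $u_j\|y\|>\tau$ means $j<\eta\|y\|^2/\tau^2$, and $\sum_{j<J}u_j\le2\sqrt{\eta J}$. Hence
\[
\sum_j\E\big[u_j\|Y\|\,\one\{u_j\|Y\|>\tau\}\big]\le\frac{2\eta}\tau\,\E\|Y\|^2=\frac{2\eta}\tau .
\]
Let $\xi_j$ be $u_jY_j\one\{u_j\|Y_j\|\le\tau\}$ minus its mean. Since the $Y_j$ are centred,
\[
\E\Big\|\sum_ju_jY_j-\sum_j\xi_j\Big\|\le\frac{4\eta}\tau .
\]
Moreover $\|\xi_j\|\le2\tau$ and $\sigma_j^2:=\E\|\xi_j\|^2\le\min(u_j^2,\tau^2)$. Let the $G_j$ be independent centred Gaussian vectors with the covariances of the $\xi_j$. Then $\E\|\xi_j\|^3\le2\tau\sigma_j^2$ and $\E\|G_j\|^3\le(3\sigma_j^4)^{3/4}\le3\tau\sigma_j^2$.

We use Lindeberg's replacement method with a smoothed maximum, as in \citet{chatterjee}. For $b>0$ let $\Phi(z)=b^{-1}\log\sum_ae^{bz_a}$, so that $0\le\Phi(z)-\max_az_a\le b^{-1}\log k$. The third derivative of $\Phi$ in direction $y$ is $b^2$ times the third central moment of $(y_a)$ under weights proportional to $e^{bz_a}$. Its absolute value is therefore at most $2b^2\|y\|^3$. Replace the $\xi_j$ by the $G_j$ one at a time, expanding to second order. The first two moments agree, so $\E\Phi$ changes in total by at most $(b^2/3)\sum_j5\tau\sigma_j^2\le5b^2\tau/3$.

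The coordinates of $\sum_jG_j$ can be written as $\ip{g_a}Z$, where $Z$ is standard Gaussian in $\R^k$ and $\sum_a\|g_a\|^2\le1$. Let $A_a$ be the region where $a$ is the first maximising index. Then
\[
\E\max_a\ip{g_a}Z=\sum_a\Big\langle g_a,\int_{A_a}z\,\rd\gamma\Big\rangle\le\sqrt{\Gamma_k}.
\]
The expectation in the lemma is thus at most
\[
\sqrt{\Gamma_k}+\frac{\log k}b+\frac53b^2\tau+\frac{4\eta}\tau .
\]
Take $\tau=\sqrt\eta/b$ and $b=\eta^{-1/4}\sqrt{(\log k)/6}$. \qed

\subsection{Proof of Lemma \ref{lem:finite}}

Let $D$ be a large integer, chosen below. The nontrivial adjacency eigenvalues of a uniformly random $D$-regular graph on $N$ vertices have absolute value at most $2\sqrt{D-1}+1$, with probability tending to one \citep{friedman}. The probability that its girth exceeds $m$ has a positive limit \citep{bollobas}. For all large even $N$ we may therefore fix a $D$-regular graph of girth greater than $m$ whose transition matrix $W$ has norm at most $3/\sqrt D$ on $\one^\perp$.

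For every non-backtracking walk $(x_1,\dots,x_m)$, form the vector with entry $u_j$ at $x_j$ and zeros elsewhere. The vertices of such a walk are distinct. Every vertex occupies each position in exactly $B$ walks, where $B=D(D-1)^{m-2}$ if $m\ge2$ and $B=1$ if $m=1$. This gives $L=BN$, the orthogonality statement and (i).

Now let $(x_1,\dots,x_m)$ be the walk of $U_I$. There are numbers $\epsilon_D$, independent of $N$ and tending to zero as $D\to\infty$, such that
\begin{align}
|\E\{g(x_i)g(x_j)\}-\bar g^2|&\le\epsilon_D\|g\|_N^2&&(i\ne j),\label{eq:mix1}\\
\Big|\E\prod_jg_j(x_j)-\prod_j\bar g_j\Big|&\le\epsilon_D&&(|g_j|\le1).\label{eq:mix2}
\end{align}
Indeed, our walk is the stationary simple random walk conditioned on an event of probability $p\ge1-m/D$. If $W'$ is the transition matrix from $x_i$ to $x_j$, then $W^{|i-j|}-pW'$ is nonnegative, with row and column sums $1-p$. So $W'$ has norm at most $(3/\sqrt D+1-p)/p$ on $\one^\perp$, giving \eqref{eq:mix1}. For the simple random walk, the left side of \eqref{eq:mix2} is at most $3m/\sqrt D$, as one sees by replacing each transition in turn by the projection onto constants. Conditioning changes it by at most $2m/D$.

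\emph{Part (ii).} Expand $\{\sum_ju_jh(x_j)\}^2$. The diagonal terms have total expectation $\|h\|_N^2$. By \eqref{eq:mix1}, the others contribute at most $s^2\epsilon_D\|h\|_N^2$ in absolute value. Take $D$ large.

\emph{Part (iii).} Let $h_a=T(w_a-\E w_a)$ and $\sigma^2=\sum_a\|h_a\|_N^2$. By (i), $|h_a|\le s$ pointwise. Every $U_i$ has coordinate sum $s$, so $\bar h_a=0$, and hence $\E\ip{U_I}{h_a}=0$. Therefore
\[
\sigma^2=\sum_a\E\{w_a(I)\ip{U_I}{h_a}\}\le\E\max_a\sum_ju_jh_a(x_j).
\]
On $[-s,s]^{mk}$, approximate the function $(y_{j,a})\mapsto\max_a\sum_ju_jy_{j,a}$ uniformly within $\theta^2/3$ by a polynomial, and apply \eqref{eq:mix2} to each monomial. For $D$ large in terms of $m$, $k_0$ and $\theta$ only, replacing the $x_j$ by independent uniform vertices then changes the last expectation by at most $\theta^2$. Lemma~\ref{lem:gauss} gives
\[
\sigma^2\le\big(\sqrt{\Gamma_k}+5\eta^{1/4}\sqrt{\log k}\big)\sigma+\theta^2,
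\]
which implies (iii).

\emph{Part (iv).} Put $v'=\E w\le v$ and $h=Tw\ge0$, so that $\bar h=sv'$. For $\tau>0$ let $H=\{x:h(x)>\tau\}$. Its density $b=|H|/N$ is at most $sv'/\tau$, and $\|h\one_{H^c}\|_N^2\le\tau sv'$.

Let $\mathcal E$ be the event that at least two of $x_1,\dots,x_m$ lie in $H$. By \eqref{eq:mix1}, $\Prob(\mathcal E)\le m^2(b^2+\epsilon_Db)$. Split $h=h'+h''$, where $h''=T(w\one_{\mathcal E})$. Since $0\le h''\le s$ and the mean of $h''$ is at most $s\Prob(\mathcal E)$, we have $\|h''\|_N^2\le s^2\Prob(\mathcal E)$.

Next, $h'(x)=\sum_ju_jy_j(x)$, where
\[
y_j(x)=N\,\E\big[w(I)\one_{\mathcal E^c}\one\{x_j=x\}\big]\in[0,1].
\]
Put $y(x)=\sum_jy_j(x)$. The $u_j$ decrease, and $u_j\le\sqrt{\eta/t}$ for $t\in(j-1,j]$, so
\[
h'(x)\le\int_0^{y(x)}\sqrt{\eta/t}\,\rd t=2\sqrt{\eta\,y(x)} .
\]
Outside $\mathcal E$ the walk meets $H$ at most once, so $N^{-1}\sum_{x\in H}y(x)\le v'$. Thus $\|h'\one_H\|_N^2\le4\eta v'$. Combining the three estimates,
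\[
\|h\|_N\le\sqrt{v'}\Big(2\sqrt\eta+\sqrt{\tau s}+sm\sqrt{s^2v/\tau^2+\epsilon_Ds/\tau}\Big).
\]
Choose $\tau$ small, and then $v$ small and $D$ large. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Take $m=\lfloor\kappa^{-1/2}\rfloor$ in \eqref{eq:weights}, and $k_0=\lceil2/\eta\rceil$. Then
\begin{equation}\label{eq:params}
s^2<\kappa^{-1/2},\qquad \eta\le\min\{1,\,2/\log(1/\kappa)\}.
\end{equation}
For the first inequality, $s^2\le m\le\kappa^{-1/2}$, where the first step is strict if $m\ge2$ and the second if $m=1$. The other follows from $1/\eta\ge\log(m+1)$.

Let $\theta\in(0,\eta/2)$ be small in terms of $\kappa$ and $\varepsilon$. Apply Lemma~\ref{lem:finite}, decreasing $v$ so that $v\le\varepsilon/2$. Write $\rho=\rho_n$, and let $N$ be an even integer nearest to $(1-\theta^{1/4})/(\rho\sqrt\kappa)$. By \eqref{eq:params}, $N\rho\ge s^2$ for small $\theta$ and large $n$. Below, $n$ is large in terms of the fixed parameters, and the constants in $O(\cdot)$ are absolute.

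\paragraph{The curve}
Each $U_i$ is orthogonal to at least $L/2$ of the others. By Dirac's theorem on Hamilton cycles, we may index them by $\Z/L\Z$ so that $U_i\perp U_{i+1}$ for every $i$. Let $\alpha:[0,1]\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ near $1$, at most $\theta$ on $[0,1/2]$, and nondecreasing on $[1/2,1]$. Define a smooth map on $\R/L\Z$ by
\[
U(i+r)=\{1-\alpha(r)\}U_i+\alpha(r)U_{i+1},\qquad 0\le r<1 .
\]

A second component makes the curve an embedding. Fix a smooth $p_0\ge0$, supported in $[-1,1]$, with $\sum_{j\in\Z}p_0(t-j)=1$. Let $p(t)=\int_{t-1/2}^{t+1/2}p_0$. Then $\sum_jp(t-j)=1$, and summation by parts shows that $\sum_jj\,p(t-j)$ has derivative $1$. With $e_j$ the standard basis of $\R^L$, put
\[
V(t)=\sum_{j\in\Z}p(t-j)\,e_{j\bmod L}.
\]
If $|t-t'|\le3$, then $t'-t=\sum_j(j-t)\{p(t'-j)-p(t-j)\}$. Only indices with $|j-t|\le9/2$ contribute, so $\|V(t)-V(t')\|\ge|t-t'|/15$. If $t$ and $t'$ are at distance at least $3$ in $\R/L\Z$, then $V(t)$ and $V(t')$ are probability vectors with disjoint supports of size at most three, so $\|V(t)-V(t')\|^2\ge2/3$. Hence
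\[
\psi(t)=\big(\sqrt{1-\theta}\,U(t),\ \sqrt\theta\,V(t)\big)\in\R^N\oplus\R^L
\]
is a smooth embedding, with nonnegative coordinates and $\|\psi\|\le1$. Its squared speed at $i+r$ is
\[
2(1-\theta)\alpha'(r)^2+\theta\|V'(r)\|^2 ,
\]
which is positive and does not depend on $i$ or $N$.

Let $t=i+r$ be distributed according to normalised arc length. Then $i$ is uniform and independent of $r$. The length of the arc $r\in[1/2,1]$ is at most $\sqrt2+\sup\|V'\|$. The length of the arc $r\in[0,1/2]$ is at least the total variation of $\alpha$ there. We choose $\alpha$ to oscillate enough on $[0,1/2]$ that $\Prob(r>1/2)\le\theta$. It follows that
\begin{equation}\label{eq:alpha}
\E\alpha(r)^2\le\E\alpha(r)\le2\theta .
\end{equation}

Given $t$, let $I=i+1$ with probability $\alpha(r)$, and $I=i$ otherwise. Then $I$ is uniform and $U(t)=\E(U_I\mid t)$. In particular $\E U(t)=(s/N)\one$. By symmetry $\E V(t)=\one/L$. Thus, for every $t$,
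\begin{equation}\label{eq:rho0}
\ip{\psi(t)}{\E\psi}=\rho_0:=\frac{(1-\theta)s^2}N+\frac\theta L\le\frac{s^2}N\le\rho .
\end{equation}
Jensen's inequality, followed by duality, gives for $z\in\R^L$ and square-integrable $g$,
\begin{equation}\label{eq:V}
\E\ip{V(t)}z^2\le\frac{\|z\|^2}N,\qquad\|\E\{g(t)V(t)\}\|^2\le\frac{\E g(t)^2}N .
\end{equation}

\paragraph{The covariance}
Let $\Sigma=\Cov\{\psi(t)\}$, and let $\Pi$ be the orthogonal projection onto $\one^\perp\oplus\{0\}$. We claim that
\begin{equation}\label{eq:cov}
\|N\Sigma-\Pi\|=O(\sqrt\theta).
\end{equation}
Take a unit vector $(h,z)$ and put $h_0=h-\bar h\one$. Then $\ip{U(t)}h$ differs from the centred variable $\ip{U(t)}{h_0}$ by a constant. By Lemma~\ref{lem:finite}(ii), $N\E\ip{U_i}{h_0}^2=\{1+O(\theta)\}\|h_0\|^2$. By independence and \eqref{eq:alpha},
\[
N\E\ip{U(t)-U_i}{h_0}^2=\E\alpha(r)^2\cdot N\E\ip{U_{i+1}-U_i}{h_0}^2\le16\theta .
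\]
Together with \eqref{eq:V}, these give $N\Var\ip{\psi(t)}{(h,z)}=\|h_0\|^2+O(\sqrt\theta)$. Since $N\Sigma-\Pi$ is symmetric, \eqref{eq:cov} follows.

Now $\|\Pi\psi(t)\|^2=(1-\theta)\big[\alpha(r)^2+\{1-\alpha(r)\}^2-s^2/N\big]$. By \eqref{eq:alpha} and \eqref{eq:cov}, the function $J(t)=\|N\Sigma\psi(t)\|^2$ therefore satisfies
\begin{equation}\label{eq:J}
\E|J-1|=O(\sqrt\theta).
\end{equation}

\paragraph{Degree, triangle density and geometry}
Define $\omega>0$ by $\omega^3=(\kappa-\rho)(N\rho)^2/\E J$. Then $\omega^3=(1-\theta^{1/4})^2\{1+O(\sqrt\theta)\}$. For small $\theta$ and large $n$, we thus have $1/2\le\omega\le1-\rho$ and
\begin{equation}\label{eq:scale}
\frac\omega{N\rho}=\{1+O(\theta^{1/4})\}\sqrt\kappa .
\end{equation}
Put $\delta=\rho-\omega\rho_0$, which lies in $[0,\rho]$ by \eqref{eq:rho0}, and set
\[
X(t)=\big(\sqrt\delta,\ \sqrt\omega\,\psi(t)\big).
\]
Let $\phi_n$ be the arc-length parametrisation of this closed curve. The law $F_n$ of $X(t)$ is the uniform distribution on it, and its length is $\Theta(L)=\Theta(1/\rho)$. Each derivative of $\psi$ is bounded independently of $N$, and its speed is a fixed positive periodic function. With the lower bounds on $\|V(t)-V(t')\|$, this proves the final assertions of the theorem.

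The coordinates of $X(t)$ are nonnegative and $\|X(t)\|^2\le\delta+\omega\le1$, so $F_n$ is a model. By \eqref{eq:rho0}, $\ip{X(t)}{\E X}=\delta+\omega\rho_0=\rho$ for every $t$, so it is regular with sparsity factor $\rho$. By \eqref{eq:regular},
\[
C\{X(t)\}=\rho+\frac{\omega^3J(t)}{(N\rho)^2}=\rho+(\kappa-\rho)\frac{J(t)}{\E J}.
\]
Hence $\bar C=\kappa$ exactly, and (a) follows from \eqref{eq:delta} and \eqref{eq:J}.

\paragraph{Community structure}
By \eqref{eq:regular}, $\lambda(F_n)=\omega\|\Sigma\|/\rho$. Part (b) follows from \eqref{eq:cov} and \eqref{eq:scale}.

For a measurable subset $S$ of the curve, let $w_S(j)=\Prob\{X(t)\in S\mid I=j\}$. Then $\E w_S=F_n(S)$. Since $U(t)=\E(U_I\mid t)$, we also have $\E\{\one_SU(t)\}=Tw_S/N$. Consider a partition into $k\le k_0$ classes. By \eqref{eq:regular} and \eqref{eq:V}, its modularity is at most
\[
\frac\omega{N\rho}\sum_a\Big\{\|T(w_{S_a}-\E w_{S_a})\|_N^2+\theta\Var(\one_{S_a})\Big\}
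\le\frac\omega{N\rho}\Big\{\big(\sqrt{\Gamma_k}+5\eta^{1/4}\sqrt{\log k_0}+\theta\big)^2+\theta\Big\},
\]
using Lemma~\ref{lem:finite}(iii). Since $\eta^{1/4}\sqrt{\log k_0}=O(\eta^{1/5})$ and $\theta\le\eta$, \eqref{eq:scale} gives
\[
q_k(F_n)\le\{\Gamma_k+O(\eta^{1/5})\}\sqrt\kappa .
\]
For $k>k_0$, \eqref{eq:merge} gives $q_k\le q_{k_0}/(1-\eta/2)$, and $\Gamma_{k_0}\le\Gamma_k$, so the same estimate holds. Part (c) now follows from \eqref{eq:params}.

Finally, if $0<F_n(S)\le v$, then Lemma~\ref{lem:finite}(iv) and \eqref{eq:V} give
\[
\frac{(\one_S,P\one_S)_\nu}{F_n(S)}=\frac{\|\E(\one_SX)\|^2}{\rho F_n(S)}
\le v+\frac\omega{N\rho}\big\{(2\sqrt\eta+\theta)^2+\theta\big\}.
\]
For small $\theta$ this is at most $4\eta\sqrt\kappa+\varepsilon$, and (d) follows from \eqref{eq:params}. \qed

\subsection{Proof of Proposition \ref{prop:sample}}

Write $\rho=\rho_n$ and $c=n\rho$, and let $\|\cdot\|_1$ be the entrywise $\ell^1$ norm. For a nonnegative symmetric matrix $M$, define
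\[
f(M)=\sum_a\Big\{\frac{M_{aa}}{\|M\|_1}-\Big(\frac{\sum_bM_{ab}}{\|M\|_1}\Big)^2\Big\},\qquad f(0)=0 .
\]
This function is $3$-Lipschitz on matrices of norm one, so
\begin{equation}\label{eq:lip}
|f(M')-f(M)|\le6\|M'-M\|_1/\|M\|_1 .
\end{equation}
The modularity of a partition $S_1,\dots,S_k$ of the nodes is $f(\hat M)$, where $\hat M_{ab}=(n^2\rho)^{-1}\sum_{i\in S_a,j\in S_b}\A^{(n)}_{ij}$.

\emph{Lower bound.} Fix $k$, choose a partition $S'_1,\dots,S'_k$ of the latent space with modularity within $1/k$ of $q_k(F_n)$, and classify the nodes by their positions. Then $\E\hat M_{ab}=(1-1/n)(\one_{S'_a},P\one_{S'_b})_\nu$. Terms of $\hat M_{ab}$ on disjoint pairs are independent, and $\E(\A^{(n)}_{12}\A^{(n)}_{13})=\rho^2$ by regularity. Thus $\Var\hat M_{ab}=O\{(n^2\rho)^{-1}+n^{-1}\}\to0$. By \eqref{eq:lip} and \eqref{eq:merge}, $q(\A^{(n)})\ge q(F_n)-3/k$ with probability tending to one, and $k$ was arbitrary.

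\emph{Upper bound.} Take $k=\lceil c^{1/3}\rceil+1$. By \eqref{eq:merge}, restricting to $k$ classes costs at most $1/k$. For such a partition, put
\[
y_a=\frac1n\sum_{i\in S_a}X_i,\qquad y=\sum_ay_a,\qquad p_a=\frac{|S_a|}n,\qquad M_{ab}=\frac{\ip{y_a}{y_b}}\rho .
\]
Since $\ip y\mu=\rho$, we have $\|M\|_1=\|y\|^2/\rho\ge1$.

Condition on the positions. The terms $i=j$ contribute at most $1/c$ to $\|\hat M-M\|_1$. Apart from these, its maximum over partitions is a maximum of at most $k^n2^{k^2}$ sums of the form
\[
\frac2{n^2\rho}\sum_{i<j}\pm\big(\A^{(n)}_{ij}-\ip{X_i}{X_j}\big).
\]
Here $k^2=O(n)$ and $\E\sum_{i<j}\ip{X_i}{X_j}\le n^2\rho$. Bernstein's inequality and a union bound give
\[
\E\max\|\hat M-M\|_1=O\big\{\sqrt{(\log k)/c}+(\log k)/c\big\}=O(c^{-1/3}).
\]
By \eqref{eq:lip}, it remains to bound $f(M)$. We have
\[
f(M)=\frac1{\|y\|^2}\sum_a\Big(\|y_a\|^2-\frac{\ip{y_a}y^2}{\|y\|^2}\Big)\le\frac1\rho\sum_a\|y_a-p_ay\|^2 .
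\]
For $h=(h_1,\dots,h_k)$ with $\sum_a\|h_a\|^2\le1$, let $g_h(x)=\max_a\ip{x-\mu}{h_a}$. The triangle inequality and duality give
\[
\sqrt{\rho f(M)}\le\|y-\mu\|+\Big(\sum_a\|y_a-p_a\mu\|^2\Big)^{1/2}\le\|y-\mu\|+\sup_h\frac1n\sum_ig_h(X_i).
\]
The right side does not depend on the partition, and $\E\|y-\mu\|\le n^{-1/2}$. Partitioning the latent space according to the maximising index in $g_h$, and using \eqref{eq:regular}, gives $\E g_h(X)\le\sqrt{\rho\,q(F_n)}$.

The vector contraction inequality \citep{maurer} bounds the Rademacher average of a $1$-Lipschitz function of a vector-valued class by $\sqrt2$ times the average with an independent sign $\epsilon_{ia}$ on each coordinate. The maximum is $1$-Lipschitz, so symmetrisation gives
\[
\E\sup_h\Big\{\frac1n\sum_ig_h(X_i)-\E g_h(X)\Big\}\le\frac{2\sqrt2}n\,\E\sup_h\sum_{i,a}\epsilon_{ia}\ip{X_i-\mu}{h_a}\le2\sqrt{\frac{2k}n}.
\]
The supremum on the left is nonnegative, since $h=0$ is allowed. Hence $\sqrt{f(M)}\le\sqrt{q(F_n)}+Z$ for all partitions, where $Z\ge0$ and $\E Z=O(\sqrt{k/c})=O(c^{-1/3})$. Both $f(M)$ and $q(F_n)$ lie in $[0,1]$, so $f(M)\le q(F_n)+2Z$. \qed

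\end{document}
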